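# Global Robust Output Regulation for Compact Families of Minimum-Phase Output-Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global output regulators for nonlinear output-feedback systems are usually built on a fixed relative degree. This article removes that requirement. We consider any compact family of square multivariable output-feedback systems whose linear parts are minimum phase. The relative degrees and control directions may change within the family, zeros may escape to infinity, and the inputs may pass through lags whose time constants range down to zero. We assume an exosystem with simple imaginary eigenvalues, a polynomial steady-state input, and inverse dynamics that are input-to-state stable and locally exponentially stable. We prove that one switching regulator of finite order achieves global exact regulation, with no excitation condition. The closed loop is input-to-state stable with respect to disturbances and measurement noise, uniformly over the family. The minimum-phase condition cannot be dropped, and linear time-invariant control can fail even for a family of linear plants. A Duffing system with uncertain actuator dynamics illustrates the result.

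## 1. Introduction

Output regulation asks a feedback system to track references and reject disturbances produced by an exosystem, and robust solutions contain an internal model of these signals [3]. For nonlinear systems in output-feedback form, global solutions are available for known exosystems [4] and, through parameter adaptation, for uncertain ones [5].

The generic internal model of [6, 7] replaces adaptation by a stable linear filter with a static nonlinear output map. Wang, Guay, Chen and Braatz [2] made this map explicit for polynomial steady-state inputs. Wang, Guay and Braatz [1] then combined it with an input-driven filter to reach arbitrary relative degree. A main motivation is robustness, since an adaptive loop can lose boundedness under small inputs. The regulator of [1] is for single-input plants. It uses the relative degree and the high-frequency gain, and it requires every steady-state harmonic to be present. The recent designs [9, 10] are also built for a given relative degree, while [8] obtains practical regulation with an unknown control direction.

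Relative degree, however, is not a robust property. The minimum-phase families
$$\frac{1+\epsilon s}{s^2},\qquad \frac{1}{s(1+\epsilon s)},\qquad 0\le\epsilon\le 1,$$
change relative degree at $\epsilon=0$. Their high-frequency gains tend to zero and to infinity, respectively. An upper bound on the relative degree does not remove this degeneration. Moreover, the effect of a small $\epsilon$ need not be small globally, because superlinear terms call for unbounded bandwidth. Redesigns for input dynamics typically assume relative degree zero [12] or are semiglobal [11].

For linear plants, adaptive and switching controllers need very little structural information [13, 14, 15, 16]. In particular, Fu and Barmish [14] cover a compact family by finitely many neighborhoods, each with its own stabilizer. Nonlinear supervisors [17, 18] likewise start from a bank of suitable candidate controllers. For the families above, compactness does not directly supply a finite bank, since global stability is not an open property.

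This article shows that pointwise minimum phase is enough. Under Assumptions 1–4 below, Theorem 1 gives one regulator for the whole compact family. It achieves global exact regulation with a uniform input-to-state stability (ISS) estimate. To our knowledge, this conclusion is new even for single-input stabilization. Theorem 2 shows that minimum phase is necessary if all output nonlinearities are allowed.

The proof writes the family as a *countable* union of sets, each of which can be controlled from any prescribed ball of initial states. The corresponding controllers are designed in sequence, each for the worst state that its predecessors can leave behind. Compactness is applied only after the whole sequence has been built. A procedure for lowering the gain without peaking then makes the ultimate effect of noise uniform.

Several tools are borrowed: switching along a preset list [13, 14, 15], norm estimators [19], and high-gain compensators with separated time scales [16, 24]. The regulator estimates no parameter and has no monotonically growing gain. Unlike the regulator of [1], it switches. The result is an existence theorem, and its constants can be very large.

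Section 2 states the problem and derives the error dynamics. Section 3 contains the main results, Section 4 treats a Duffing system, and Section 5 concludes.

**Notation.** $|\cdot|$ is the Euclidean or induced norm, and $\lambda=1/(s+1)$. A *gain* is a convex class $\mathcal K_\infty$ function $\alpha$ with $\alpha(\varsigma)\ge\varsigma$. It satisfies $\alpha(\ell\varsigma)\le\ell\alpha(\varsigma)$ for $0\le\ell\le1$. Every finite nondecreasing function that is $O(\varsigma)$ at zero is majorized by a smooth gain.

For a proper real rational matrix $G$, let $G*\varphi$ be its zero-state response and $G_0$ the impulse response of its strictly proper part. For $b\ge0$, put
$$\|G\|_b=|G(\infty)|+\int_0^\infty e^{bt}|G_0(t)|\,dt,$$
$$[\varphi]_b(t)=\operatorname*{ess\,sup}_{0\le t'\le t}e^{-b(t-t')}|\varphi(t')|,\qquad \langle\varphi\rangle_b(t)^2=\int_0^te^{-2b(t-t')}|\varphi(t')|^2dt'.$$
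Then $[G*\varphi]_b\le\|G\|_b[\varphi]_b$ and $\langle G*\varphi\rangle_b\le\|G\|_b\langle\varphi\rangle_b$. If $G$ has McMillan degree at most $m$ and no poles in $\operatorname{Re}s\ge-b$, then
$$\|G\|_b\le(2m+1)\sup_{\operatorname{Re}s\ge-b}|G(s)|.\tag{1.1}$$
Indeed, the integral is at most twice the sum of the Hankel singular values of $G(s-b)$, and each of these is at most the supremum [21].

## 2. Problem Formulation and Assumptions

Consider the system
$$\begin{aligned}
\dot z&=f(z,y,v,w),\\
\dot x&=A(w)x+B(w)\zeta_k+g(z,y,v,w)+d_1,\\
y&=C(w)x,\qquad e=y-h(v,w),\qquad e_m=e+d_2,
\end{aligned}\tag{2.1}$$
with $x\in\mathbb R^{n_x}$ and $y\in\mathbb R^p$. The input $u\in\mathbb R^p$ acts through $k\ge0$ lags
$$T_i(w)\dot\zeta_i=-\zeta_i+\zeta_{i-1},\quad i=1,\dots,k,\qquad \zeta_0=u.\tag{2.2}$$
Each $T_i(w)$ is diagonal with nonnegative entries. A zero entry means that the corresponding lag is absent. The exosystem is
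$$\dot v=S(\sigma)v.\tag{2.3}$$

The unknowns $v(0),w,\sigma$ lie in compact sets $\mathbb V,\mathbb W,\mathbb S$. All data are continuous, and $f,g$ are Lipschitz in $(z,y)$ uniformly on compact sets. Only $e_m$ is measured. The perturbations $d_1,d_2$ are measurable. We say that they are *bounded by $D$* if $|d_1(t)|,|d_2(t)|\le D$ for all $t$. Write $\mu=(v,w,\sigma)$ and
$$r=n_x+k.$$

**Problem 1.** Find one regulator, driven by $e_m$, such that all closed-loop solutions exist and are bounded whenever the perturbations are bounded. The deviation from a steady state with $e=0$ must be ISS with respect to $(d_1,d_2)$, uniformly in $(v(0),w,\sigma)$.

**Assumption 1.** For each $\sigma\in\mathbb S$, the eigenvalues of $S(\sigma)$ are simple and lie on the imaginary axis.

**Assumption 2.** There are continuous functions $\mathbf z(\mu),\mathbf x(\mu),\boldsymbol\zeta_k(\mu)$, of class $C^1$ in $v$, that satisfy (2.1) along (2.3) with $d_1=0$ and $e=0$. The function $\boldsymbol\zeta_k$ is a polynomial in $v$ of bounded degree with continuous coefficients.

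**Assumption 3.** For $\bar z=z-\mathbf z$, there is a $C^1$ function $V(\bar z)$ such that, for all admissible exosystem trajectories and parameters,
$$\underline\alpha(|\bar z|)\le V\le\overline\alpha(|\bar z|),\qquad \dot V\le-\underline\alpha(|\bar z|)+\overline\alpha(|e|).$$
Here $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ are positive multiples of $\varsigma^2$ near zero.

**Assumption 4 (minimum phase).** For each $w\in\mathbb W$,
$$\det\begin{bmatrix}sI-A(w)&B(w)\\ C(w)&0\end{bmatrix}\ne0\qquad\text{whenever }\operatorname{Re}s\ge0.\tag{2.4}$$

**Remark 1.** Assumptions 1–3 correspond to the first four assumptions of [1], with local quadratic bounds on $V$ required here. The integrator chain of [1] satisfies Assumption 4 automatically. In general, the degree of the polynomial (2.4) may vary with $w$, and its roots need not have a common stability margin. No vector relative degree is assumed to exist.

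### 2.1. Generic internal model design

Put $\boldsymbol\zeta_{i-1}=\boldsymbol\zeta_i+T_i\dot{\boldsymbol\zeta}_i$ and $\mathbf u=\boldsymbol\zeta_0$. By Assumptions 1 and 2, all steady-state signals are uniformly bounded. There are also $n$ and $\Omega$ such that each $\mathbf u(t)$ is a combination of at most $n$ exponentials with exponents in $\mathrm i[-\Omega,\Omega]$. We use the internal model
$$\dot\eta_j=-\eta_j+\eta_{j-1},\quad j=1,\dots,r+2n,\qquad\eta_0=u.\tag{2.5}$$
Let $\boldsymbol\eta$ be its steady-state response to $\mathbf u$.

**Lemma 1.** *There is a bounded, globally Lipschitz map $\chi$, depending only on $\eta_{r+1},\dots,\eta_{r+2n}$, such that $\mathbf u=\chi(\boldsymbol\eta)$ along every steady state.*

*Proof.* Let $\varphi$ be the difference of the signals $\boldsymbol\eta_{r+2n}$ of two steady states, with arbitrary parameters and time shifts. Put $\partial=d/dt+1$. The differences of $\boldsymbol\eta_{r+2n},\dots,\boldsymbol\eta_{r+1}$ are $\varphi,\dots,\partial^{2n-1}\varphi$. The difference of the inputs is $\partial^{r+2n}\varphi$.

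The signal $\varphi$ is annihilated by a monic polynomial in $\partial$ of degree $2n$ with roots in $1+\mathrm i[-\Omega,\Omega]$. The remainder of $\partial^{r+2n}$ modulo this polynomial has uniformly bounded coefficients. Hence $\mathbf u$ is a Lipschitz function of $(\boldsymbol\eta_{r+1},\dots,\boldsymbol\eta_{r+2n})$ on the set of steady-state values. Extend each component by McShane's theorem [23], and truncate it at a uniform bound for $|\mathbf u|$. ∎

### 2.2. Error dynamics

Set
$$u=\chi(\eta)+u_s,\tag{2.6}$$
where $u_s$ remains to be designed. Bars denote deviations from the steady state. Thus $\bar u=\bar\chi+u_s$, with $\bar\chi=\chi(\eta)-\chi(\boldsymbol\eta)$. The error state is
$$X=\operatorname{col}(\bar z,\bar x,T_1\bar\zeta_1,\dots,T_k\bar\zeta_k,\bar\eta).$$

By (2.4), each pair $(A,C)$ is detectable. Hence $\mathbb W$ is a finite union of compact pieces, on each of which a constant matrix $L$ makes $H=A-LC$ Hurwitz. We have
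$$\dot{\bar x}=H\bar x+B\bar\zeta_k+Le+\bar g+d_1,\qquad e=C\bar x.\tag{2.7}$$
Associate with the plant the transfer matrix
$$N(s)=C(sI-H)^{-1}B\prod_{i=1}^k(I+sT_i)^{-1}.$$
Let $\mathcal N$ be the set of these matrices over all pieces. Each is stable and strictly proper, with McMillan degree at most $pr$.

Replacing $A$ by $H$ leaves the determinant (2.4) unchanged. The lower right block of the inverse of the resulting matrix is $-[C(sI-H)^{-1}B]^{-1}$. By Cramer's rule,
$$R_N=\lambda^rN^{-1}$$
is therefore stable and proper. Its McMillan degree is at most $2pr$. The matrices $R_N$ need not be uniformly bounded.

**Lemma 2.** *There are $a_0\in(0,1/3]$, $c_0\ge1$ and a gain $\alpha$ with the following properties. The set $\mathcal N$ is compact in $\|\cdot\|_{a_0}$, and $\|N/\lambda\|_{a_0}\le c_0$ on $\mathcal N$. Along every solution, with any instant taken as time zero,*
$$e=N*\bar u+\omega+\lambda*\Delta,\qquad|\omega(t)|\le e^{-a_0t}\alpha(|X(0)|).\tag{2.8}$$
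*Let $0<b\le a_0$, let $\{\cdot\}$ denote either $[\cdot]_b$ or $\langle\cdot\rangle_b$, and put*
$$\Theta=e^{-bt}\alpha(|X(0)|)+\{\alpha(|e|)\}+\{d_1\}.$$
*Then*
$$\{\Delta\}+\{N*\bar u\}\le c_0\Theta,\qquad\{\bar\chi\}\le c_0\big(\{\lambda^r*\bar u\}+\Theta\big).\tag{2.9}$$
*For $\{\cdot\}=\langle\cdot\rangle_b$, we also have $|X(t)|\le c_0(\Theta+\langle\bar u\rangle_b)$.*

*Proof.* In this proof, $c$ denotes constants independent of the plant, the solution and $b$.

There is a gain $\alpha_0$ with $|\bar g|\le\alpha_0(|\bar z|)+\alpha_0(|e|)$. We change the supply function as in [20]. Assumption 3 gives $\dot V\le-\alpha_2(V)+\overline\alpha(|e|)$, where $\alpha_2=\underline\alpha\circ\overline\alpha^{-1}$. For some $c_2>0$, we have $\alpha_2(V)\ge c_2\min(V,1)$.

Choose a smooth gain $\phi$ with $\phi\circ\underline\alpha\ge\alpha_0^2$. Put $\Phi=\exp(\phi)-1$ and $W=\Phi(V)$. Then $\Phi'(V)\min(V,1)\ge W\ge\alpha_0(|\bar z|)^2$. Separating the cases $\alpha_2(V)\ge2\overline\alpha(|e|)$ and $\alpha_2(V)<2\overline\alpha(|e|)$ gives
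$$\dot W\le-\tfrac12c_2W+\Phi'\big(\alpha_2^{-1}(2\overline\alpha(|e|))\big)\overline\alpha(|e|)\le-\tfrac12c_2W+\alpha_1(|e|)^2$$
for a gain $\alpha_1$.

Choose $a_0\le\min(1/3,c_2/8)$ so that $3a_0T_i\le I$ and $|e^{Ht}|\le ce^{-3a_0t}$ for all plants. Integration gives
$$\sqrt{W(t)}+\{\sqrt W\}\le c\big(e^{-bt}\sqrt{W(0)}+\{\alpha_1(|e|)\}\big).$$
Hence, for a sufficiently large gain $\alpha$, the signal $\varphi=Le+\bar g+d_1$ satisfies $|\bar z(t)|+\{\varphi\}\le c\Theta$.

Each scalar lag satisfies $\|1/(1+Ts)\|_{2a_0}\le3$. Its free response is its impulse response times the initial value of $T\bar\zeta$. The impulse response of $T/(1+Ts)$ is bounded by $e^{-3a_0t}$. These statements include $T=0$.

By (2.2), (2.5) and (2.7), each of $\bar x$, $T_i\bar\zeta_i$ and $\bar\eta$ is thus the sum of two terms. One is a free response bounded by $ce^{-2a_0t}|X(0)|$. The other is a convolution of $(\bar u,\varphi)$ with a kernel bounded by $ce^{-2a_0t}$. The Cauchy–Schwarz inequality gives the bound on $|X(t)|$.

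The same decomposition gives (2.8), where $\omega$ is the free response of $C\bar x$ and $\Delta=(s+1)C(sI-H)^{-1}*\varphi$. Since $N*\bar u=e-\omega-\lambda*\Delta$, the first inequality in (2.9) follows. The second follows from Lemma 1, because for $j>r$ the signal $\bar\eta_j$ equals $\lambda^{j-r}*(\lambda^r*\bar u)$ plus a free response.

Finally, the kernel bounds give $\|N/\lambda\|_{a_0}\le c$. On each piece of $\mathbb W$, the matrix $N(s)$ is jointly continuous in $w$ and $s$ for $\operatorname{Re}s\ge-a_0$, and it tends to zero uniformly as $|s|\to\infty$. By (1.1), the map $w\mapsto N$ is continuous in $\|\cdot\|_{a_0}$. So $\mathcal N$ is compact. ∎

All distances in $\mathcal N$ refer to $\|\cdot\|_{a_0}$. Define the measured signal
$$\psi=\alpha(2|e_m|)+|u_s|.$$

**Lemma 3.** *There are $a\in(0,a_0]$ and $c_1\ge1$ such that, for perturbations bounded by $D$ and any time origin,*
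$$|X(t)|\le c_1\big(e^{-at}\alpha(|X(0)|)+\alpha(2D)+\langle\psi\rangle_a(t)\big).\tag{2.10}$$

*Proof.* For each $N'\in\mathcal N$, the norm $\|R_{N'}\|_b$ is finite for some $b\in(0,a_0]$. Also $\lambda^rI-R_{N'}N=R_{N'}(N'-N)$. By compactness, there are $a$ and $c$ such that every $N\in\mathcal N$ admits a matrix $R$ with
$$\|R\|_a\le c,\qquad\|\lambda^rI-RN\|_a\le1/(2c_0).$$
Now (2.9) gives $\langle\bar\chi\rangle_a\le c_0(cc_0+1)\Theta+\frac12\langle\bar u\rangle_a$. Hence $\langle\bar u\rangle_a\le2\langle u_s\rangle_a+2c_0(cc_0+1)\Theta$. Insert this in the last bound of Lemma 2, and use $\alpha(|e|)\le\alpha(2|e_m|)+\alpha(2D)$. ∎

## 3. Main results

### 3.1. The regulator

Besides (2.5) and (2.6), the regulator contains a timer and the norm estimator
$$\frac{d}{dt}\varrho^2=-2a\varrho^2+\psi^2,\qquad\varrho(0)>0.\tag{3.1}$$
Thus $\varrho\ge\langle\psi\rangle_a$ and $\varrho(t)\ge e^{-at}\varrho(0)$.

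A *linear law* is a linear system from $e_m$ to $u_s$ whose state $\xi$ starts at zero and has dimension at most $6pr$. Its matrices are piecewise constant, with finitely many preset switching times.

A *level* is a number $\ell=2^i$ with $i\in\mathbb Z$. A *program* for level $\ell$ is a finite list of linear laws, with durations $\theta_1,\dots,\theta_J>0$ and thresholds $M_1,\dots,M_J$. We require $M_j\ge2M_{j-1}$, where $M_0=\ell$.

The regulator operates in rounds, the first of which starts at $t=0$.

1. At the start of a round, select the level with $\ell/2<\varrho\le\ell$.
2. Apply the laws of its program in order, resetting $\xi$ each time. Stop law $j$ when it has run for time $\theta_j$ or when $\varrho$ reaches $M_j$.
3. End the round as soon as $\varrho$ falls to $\ell/4$, and call the round *successful*. Otherwise end it when the last law stops.

Only $\eta$ and $\varrho$ are carried from one round to the next.

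**Theorem 1.** *Under Assumptions 1–4, the programs can be chosen so that this regulator solves Problem 1. It has at most $p(7r+2n)+2$ continuous states.*

*More precisely, there are a gain $\gamma$ and a positive nonincreasing function $\kappa$ with the following property. Take any $(v(0),w,\sigma)\in\mathbb V\times\mathbb W\times\mathbb S$, any initial states of (2.1), (2.2) and (2.5), any $\varrho(0)>0$, and any perturbations bounded by $D$. Then the solution exists for all $t\ge0$, has finitely many switchings in each bounded interval, and satisfies*
$$|e|+|X|+|\bar u|+|\xi|+\varrho\le\gamma(s_0)e^{-\kappa(s_0)t}+\gamma(D),\qquad s_0=|X(0)|+\varrho(0).\tag{3.2}$$

In particular, $e$ converges to zero exponentially when $D=0$. Since $\gamma$ is a gain, the ultimate error is $O(D)$ for small $D$. The bound on $\bar u$ also controls the unscaled actuator errors $\bar\zeta_i$ through (2.2).

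The proof occupies Sections 3.2–3.4.

### 3.2. An input-driven filter with decreasing gain

For $0<\tau\le1$, define
$$\beta_\tau=\tau\prod_{j=1}^{r-1}\big(\lambda+\tau^{2^j}\big)=\sum_{j=0}^{r-1}\beta_j(\tau)\lambda^j.$$
We use the filter
$$\dot\nu_j=-\nu_j+\nu_{j-1},\quad\nu_j(0)=0\quad(1\le j<r),\qquad\sum_{j=0}^{r-1}\beta_j(\tau)\nu_j=-e_m.\tag{3.3}$$
The last equation determines the output $\nu_0$, since $\beta_0(\tau)>0$. For constant $\tau$, the transfer function from $e_m$ to $\nu_0$ is $-1/\beta_\tau$. A small $\tau$ therefore means a high gain.

For $c\ge1/a_0$, let $\mathcal P(c)$ be the set of strictly proper $p\times p$ rational matrices $P$ for which $\Sigma_\tau=(I+P/\beta_\tau)^{-1}$ satisfies
$$\|\Sigma_\tau\|_{1/c}\le c,\qquad\|\lambda\Sigma_\tau\|_{1/c}\le c\,\tau^{1/r}\qquad\text{for all }0<\tau\le1/c.\tag{3.4}$$
These sets increase with $c$.

**Lemma 4.** *For every $N\in\mathcal N$, there are $Q\in\mathbb Q^{p\times p}$ and $c$ such that $NQ\in\mathcal P(c)$. Also, $\lambda^rI\in\mathcal P(c)$ for some $c$.*

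*Proof.* We first show that, for all small $\tau$,
$$|1+\beta_\tau\lambda^{-i}|\ge\tfrac12\qquad\text{for }\operatorname{Re}s\ge-\tfrac13,\quad1\le i\le r.\tag{3.5}$$
Put $m=r-i$ and $\varpi=\tau^{2^{m+1}-1}$. Then $\beta_\tau\lambda^{-i}=F_1F_2$, where
$$F_1=\frac\tau\lambda\prod_{j=1}^m(\lambda+\tau^{2^j})=\frac\varpi\lambda+O(\tau),\qquad F_2=\prod_{j=m+1}^{r-1}\Big(1+\frac{\tau^{2^j}}\lambda\Big).$$
The error term is uniform because $|\lambda|\le3/2$. Since $\operatorname{Re}(1/\lambda)>0$, we have $|F_2|\ge1$.

If $|\varpi/\lambda|\ge3$, then $|F_1F_2|\ge2$ for small $\tau$. Otherwise $F_2=1+O(\tau)$, because $\tau^{2^j}\le\tau\varpi$ for $j>m$. In that case $\operatorname{Re}(F_1F_2)\ge-O(\tau)$. This proves (3.5).

Fix $N$, and choose $b\in(0,a_0]$ so that $R_N$ has no poles in $\mathbb H=\{\operatorname{Re}s\ge-b\}$. The proper real rational functions without poles in $\mathbb H$ form a Euclidean domain [22], in which $\lambda$ is prime. Since $NR_N=\lambda^rI$ and $N$ is strictly proper, the Smith form of $N$ is
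$$N=U_1\Lambda U_2,\qquad\Lambda=\operatorname{diag}(\lambda^{r_1},\dots,\lambda^{r_p}),\qquad1\le r_i\le r.$$
The matrices $U_1,U_2$ and their inverses are bounded on $\mathbb H$.

Choose $Q\in\mathbb Q^{p\times p}$ so that $Z=U_2QU_1$ satisfies $|Z(\infty)-I|<1/4$. Then $Q$ is invertible, and $Z^{-1}$ is bounded on $\mathbb H$. With $P=NQ$ and $Y=\beta_\tau\Lambda^{-1}$,
$$\Sigma_\tau=I-U_1(Y+Z)^{-1}ZU_1^{-1}.$$
Outside a disk independent of $\tau$, we have $|Z-I|\le1/4$. There (3.5) gives $|(Y+Z)^{-1}|\le4$. Inside the disk $Y=O(\tau)$, so $(Y+Z)^{-1}$ is bounded there too for small $\tau$. Thus $\Sigma_\tau$ is bounded on $\mathbb H$, uniformly in small $\tau$.

The identity $\Sigma_\tau=\beta_\tau P^{-1}(I-\Sigma_\tau)$ now gives
$$|\lambda\Sigma_\tau|=O\big(\min\{|\lambda|,\tau|\lambda|^{1-r}\}\big)=O(\tau^{1/r}).$$
The McMillan degrees are bounded independently of $\tau$, so (1.1) yields (3.4) for large $c$. For $P=\lambda^rI$, use the same argument with $U_1=U_2=Q=I$. ∎

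A high gain captures a large initial state, but it also amplifies noise into large internal signals. The next lemma lowers the gain to a value that does not depend on the initial state.

**Lemma 5.** *For $c\ge1/a_0$ and $D>0$, there is $E=E(c,D)$, tending to zero with $D$, with the following property. For every $M>0$, there are numbers $t^*,\bar E$ and a piecewise constant schedule $\tau(t)$ with finitely many steps, all depending only on $c,D,M$, for which the implication below holds.*

*Let $P\in\mathcal P(c)$ and $b=1/c$. Suppose that, on an interval $[0,t_f]$, the signal $e$ is continuous, (3.3) holds with this schedule, and*
$$\begin{gathered}
e=P*\nu_0+\delta+\omega+\lambda*\Delta',\qquad|d_2|,|\delta|\le D,\qquad|\omega|\le Me^{-bt},\\
[\Delta']_b\le c\big(Me^{-bt}+[\alpha(|e|)]_b+D\big).
\end{gathered}\tag{3.6}$$
*Then, almost everywhere on $[0,t_f]$, we have $|e|+|\nu_0|\le\bar E$, and $|e|+|\nu_0|\le E$ for $t\ge t^*$.*

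*Proof.* We omit the subscript $b$. For each *fixed* $\tau\le1/c$, define on the whole interval
$$q_\tau=-\beta_\tau*\nu_0-e.$$
Since $\nu_j=\lambda^j*\nu_0$ under any schedule, $q_\tau(t)=d_2(t)$ whenever $\tau(t)=\tau$.

Substituting $\nu_0=-\beta_\tau^{-1}*(e+q_\tau)$ in (3.6) gives
$$e=(\Sigma_\tau-I)*q_\tau+\Sigma_\tau*(\delta+\omega)+\lambda\Sigma_\tau*\Delta'.$$
Consequently,
$$[e]\le(c+1)[q_\tau]+cD+2c^2Me^{-bt}+c^2\tau^{1/r}\big([\alpha(|e|)]+D\big).\tag{3.7}$$

On $\operatorname{Re}s\ge-1/3$ we have $\operatorname{Re}\lambda>0$, so $|\beta_{2\tau}/\beta_\tau|\le2^{2^r}$. Also $q_{2\tau}=(\beta_{2\tau}/\beta_\tau)*(e+q_\tau)-e$. By (1.1), there is $K\ge1$, depending only on $r$, such that
$$[q_{2\tau}]\le K([e]+[q_\tau]).\tag{3.8}$$

Define
$$E_0=(2c+3)D,\qquad E_1=(c+1)K(E_0+D)+(c+2)D,\qquad E_2=E_0+2c^2M.$$
Choose $\tau^*\le1/c$ independently of $M$, and then $\tau_0=2^{-m}\tau^*$ with $m\in\mathbb N$, so that
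$$c^2(\tau^*)^{1/r}(\alpha(2E_1)+D)\le D,\qquad c^2\tau_0^{1/r}(\alpha(2E_2)+D)\le D.$$
Call the solution *settled for $\tau$* at time $t$ if
$$[q_\tau]\le D,\qquad[e]\le E_0,\qquad[\alpha(|e|)]\le\alpha(E_0),\qquad2c^2Me^{-bt}\le D.$$

*First step.* Start with $\tau(t)=\tau_0$. We have $|e(0)|\le D+M\le E_2$. As long as $|e|\le2E_2$, inequality (3.7) gives
$$[e]\le(2c+2)D+2c^2Me^{-bt}\le E_2.$$
By continuity, this holds throughout the step. After a fixed time $[e]\le E_0$. After a further fixed time, the earlier values of $\alpha(|e|)$ have been discounted below $\alpha(E_0)$. The solution is then settled for $\tau_0$.

*Later steps.* Suppose the solution is settled for $\tau<\tau^*$ at time $t_1$, and switch to $2\tau$. By (3.8),
$$[q_{2\tau}](t)\le\max\{D,\ K(E_0+D)e^{-b(t-t_1)}\}.$$
As long as $|e|\le2E_1$ on $[t_1,t]$, we have $[\alpha(|e|)]\le\alpha(2E_1)$. Then (3.7) gives
$$[e]\le(c+1)[q_{2\tau}]+(c+2)D\le E_1.$$
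Again this holds throughout the step. After a fixed time $[q_{2\tau}]\le D$, and hence $[e]\le E_0$. After a further fixed time, the solution is settled for $2\tau$. It stays settled until the next switch.

All waiting times depend only on $c,D,M$. After $m$ doublings, keep $\tau=\tau^*$, and let $t^*$ be the last settling time. In every step,
$$[\nu_0]\le\|1/\beta_\tau\|_b([e]+[q_\tau]).$$
This gives $\bar E$, and we may take $E=E_0+\|1/\beta_{\tau^*}\|_b(E_0+D)$. Since $E_1$ is proportional to $D$ and $\alpha$ is a gain, one value of $\tau^*$ serves for all $D\le1$. Hence $E\to0$ as $D\to0$. ∎

### 3.3. Countable covers of the family

**Definition 1.** A set $\mathcal K\subset\mathcal N$ is *$(D,\Psi)$-tame* if, for every $M>0$, there are a linear law and positive numbers $\varepsilon,t^*,\bar\Psi$ with the following property. Suppose that the plant satisfies $\operatorname{dist}(N,\mathcal K)<\varepsilon$, that $|X(0)|\le M$, and that the perturbations are bounded by $D$. Then, under this law, $\psi\le\bar\Psi$ for almost all $t\ge0$, and $\psi\le\Psi$ for almost all $t\ge t^*$.

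By (2.10), a bound on $\psi$ excludes finite escape. It is therefore enough to prove these bounds on the interval of existence.

For $Q\in\mathbb Q^{p\times p}$ and integers $c\ge1/a_0$, put
$$\mathcal N(Q,c)=\{N\in\mathcal N:\ NQ\in\mathcal P(c),\ \|R_N\|_{1/c}\le c\}.$$
By Lemma 4, these countably many sets cover $\mathcal N$. We discard empty sets throughout.

**Lemma 6.** *For every $D>0$, the set $\mathcal N(Q,c)$ is $(D,\Psi_1)$-tame for a number $\Psi_1=\Psi_1(Q,c,D)$ that tends to zero with $D$. The same law, $\varepsilon$ and $t^*$ work when $M,D,\Psi_1,\bar\Psi$ are multiplied by a common factor $\ell\in(0,1]$.*

*Proof.* Use (3.3) with $u_s=Q\nu_0$. Let $N'\in\mathcal N(Q,c)$ be within $\varepsilon$ of $N$. By (2.8), the identity in (3.6) holds with
$$P=N'Q,\qquad\delta=(N-N')*\bar u,\qquad\Delta'=\Delta+(N'/\lambda)*\bar\chi.$$

Consider an interval $[0,t_f]$ on which $|\delta|\le D$. Since $\lambda^r*\bar u=R_{N'}*(N*\bar u-\delta)$, inequalities (2.9) give, for every $0<b\le1/c$,
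$$[\bar\chi]_b\le c_0\big(c(c_0\Theta+D)+\Theta\big).\tag{3.9}$$
Hence (3.6) holds with $\alpha(M)$ in place of $M$, and with a constant $c'\ge c$ that depends only on $c$ and $c_0$.

Take the corresponding schedule from Lemma 5. It bounds $e$ and $\nu_0$. By (3.9), we then have $|\bar u|\le U$ for a constant $U$ independent of $N,N'$ and $t_f$. With $\varepsilon=D/(2U)$, it follows that $|\delta|\le D/2$ on $[0,t_f]$.

The function $\delta$ is continuous and vanishes at zero. These bounds therefore hold throughout the interval of existence. We may take $\Psi_1=\alpha(2E+2D)+|Q|E$ with $E=E(c',D)$, and define $\bar\Psi$ in the same way from $\bar E$.

For the last assertion, divide all signals by $\ell$. The law is linear and $\alpha(\ell\varsigma)/\ell\le\alpha(\varsigma)$. So the divided signals again satisfy (2.8), (2.9) and $\psi\le\alpha(2|e_m|)+|u_s|$. No other property of the solution was used. ∎

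The bound $\Psi_1$ depends on $(Q,c)$, and it can diverge near a change of relative degree. For uniform ISS we need a common bound.

**Lemma 7.** *For every $D\ge1$, there is $\Psi_2(D)$ such that $\mathcal N$ is a countable union of $(D,\Psi_2(D))$-tame sets.*

*Proof.* *Step 1: single points are tame with a common bound.* Put $\Delta'=\Delta+(N/\lambda)*\bar\chi$. Since $\bar\chi$ is bounded and $D\ge1$, inequality (2.9) gives the last line of (3.6) with $\alpha(M)$ in place of $M$. The constant $c^*$ in that line is the same for all plants. Enlarge it so that $\lambda^rI\in\mathcal P(c^*)$, and put $E=E(c^*,D)$.

The sets
$$\{N'\in\mathcal N:\ \|N'R_{N''}-\lambda^rI\|_0<D/(2E)\},\qquad N''\in\mathcal N,$$
form an open cover of $\mathcal N$. Choose a finite subcover. Let $\bar R$ be the largest value of $\|R_{N''}\|_0$ in it.

Now fix $N'$ and $M$. Choose $N''$ from this subcover so that its set contains $N'$. Take the schedule and $t^*,\bar E$ from Lemma 5 for $(c^*,D,\alpha(M))$. Define
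$$u_s=R_{N'}*(\nu_0\mathbf 1_{[0,t^*)})+R_{N''}*(\nu_0\mathbf 1_{[t^*,\infty)}).$$
This is a linear law of order at most $5pr$. The identity in (3.6) holds with $P=\lambda^rI$ and
$$\delta=(N-N')*u_s+(N'R_{N''}-\lambda^rI)*(\nu_0\mathbf 1_{[t^*,\infty)}).$$
While $|\delta|\le D$, Lemma 5 gives
$$|\delta|\le\|N-N'\|_0\,(\|R_{N'}\|_0+\bar R)\bar E+D/2.$$
For $N$ in a sufficiently small ball around $N'$, the right side is at most $3D/4$. Continuity of $\delta$ extends the bounds to all times.

After $t^*$, the first term of $u_s$ decays exponentially. It is at most one after a time that depends only on $t^*$, $R_{N'}$ and $\bar E$. Thus every singleton $\{N'\}$ is $(D,\Psi_2(D))$-tame, with
$$\Psi_2(D)=\alpha(2E+2D)+1+\bar RE.$$

*Step 2: a countable cover.* Fix $(Q,c)$ and put
$$\rho=c_1\big(1+\alpha(2D)+\Psi_1(Q,c,D)/\sqrt{2a}\big).$$
Apply Step 1 with $M=\rho$ to every $N'$, obtaining radii $\varepsilon(N')$. Finitely many open balls $\mathcal B$, with centers $N'$ and radii $\varepsilon(N')/2$, cover $\mathcal N$.

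We claim that each set $\mathcal K=\mathcal N(Q,c)\cap\mathcal B$ is $(D,\Psi_2(D))$-tame. Given $M$, first apply the law of Lemma 6, with its radius $\varepsilon$. By (2.10), we have $|X|\le\rho$ at a time that can be fixed in advance. At that time, start the law of Step 1 for $N'$.

The combined law has order at most $6pr$. It works for every $N$ within $\min\{\varepsilon,\varepsilon(N')/2\}$ of $\mathcal K$. Since $\rho$ does not depend on $M$, neither does $\mathcal K$. This proves the claim. As $(Q,c)$ varies, these sets form a countable cover. ∎

### 3.4. Finite programs and proof of Theorem 1

**Lemma 8.** *There are programs and numbers $D_\ell>0$ with the following properties.*

1. *A round of level $\ell$ is successful if the perturbations are bounded by $D_\ell$ and $|X|\le\ell+c_1\varrho$ throughout the round.*
2. *$D_\ell\to\infty$ as $\ell\to\infty$.*
3. *For $\ell<1$, the program is that of level one with its thresholds multiplied by $\ell$, and $D_\ell=\ell D_1$.*

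*Proof.* Let $\ell\ge1$ and $\Psi=\sqrt a\,\ell/4$. Choose a countable cover $\mathcal K_1,\mathcal K_2,\dots$ of $\mathcal N$, with each $\mathcal K_j$ being $(D^{(j)},\Psi)$-tame, as follows.

- If $\ell>1$ and some integer $D\in[1,\ell]$ satisfies $\Psi_2(D)\le\Psi$, take the largest such $D$. Use Lemma 7, with $D^{(j)}=D$ for all $j$.
- Otherwise, use the sets $\mathcal N(Q,c)$ and Lemma 6, with each $D^{(j)}>0$ sufficiently small.

Set $M_0=\ell$. Given $M_{j-1}$, apply Definition 1 to $\mathcal K_j$ with $M=\ell+c_1M_{j-1}$. This gives law $j$ and numbers $\varepsilon_j,t_j^*,\bar\Psi_j$. Put
$$M_j=2M_{j-1}+\bar\Psi_j/\sqrt{2a},$$
and choose $\theta_j>t_j^*$ so that $M_j^2e^{-2a(\theta_j-t_j^*)}<\ell^2/32$.

Carry out this construction for *every* $j$. The open sets
$$\mathcal U_j=\{N:\operatorname{dist}(N,\mathcal K_j)<\varepsilon_j\}\supset\mathcal K_j$$
cover $\mathcal N$, however fast the radii decrease. By compactness, $\mathcal U_1,\dots,\mathcal U_J$ cover $\mathcal N$ for some finite $J$. Keep the first $J$ laws, and put $D_\ell=\min_{j\le J}D^{(j)}$.

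To prove property 1, choose $j\le J$ such that the actual $N$ lies in $\mathcal U_j$. Unless the round has already succeeded, law $j$ starts with $\varrho\le M_{j-1}$. Hence it starts with $|X|\le\ell+c_1M_{j-1}$. Under this law,
$$\varrho\le M_{j-1}+\bar\Psi_j/\sqrt{2a}<M_j,$$
so the upper threshold does not stop it. If it ran for the full time $\theta_j$, then (3.1) would give
$$\varrho^2<\frac{\ell^2}{32}+\frac{\Psi^2}{2a}=\frac{\ell^2}{16}.$$
The round therefore succeeds.

Property 2 holds because each fixed integer $D$ qualifies for all large $\ell$. The program of level one uses only Lemma 6. The scaling assertion of that lemma shows that the programs defined by property 3 also satisfy property 1. ∎

*Proof of Theorem 1.* Use the programs of Lemma 8. Below any given level there are only finitely many distinct programs, up to the scaling in property 3. Hence there are a gain $F$ and positive nondecreasing functions $\bar\theta,G$ such that, in every round of level $\ell$:

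- $\varrho\le F(\ell)/2$, so the next level is at most $F(\ell)$;
- the round lasts at most $\bar\theta(\ell)$;
- $|\xi|+|u_s|\le G(\ell)\sup|e_m|$, where the supremum is over the elapsed part of the round.

By (2.10), no solution escapes within a round.

Properties 2 and 3 also give a gain $\gamma_1$ such that $\ell\ge\gamma_1(D)$ implies $D\le D_\ell$. Enlarge it so that $\gamma_1(D)\ge c_1\alpha(2D)$. Put
$$\varsigma=c_1\alpha(s_0)+2s_0,\qquad\vartheta(t)=\varsigma e^{-at}+\gamma_1(D).$$
Then (2.10) gives
$$|X(t)|\le\vartheta(t)+c_1\varrho(t).\tag{3.10}$$

Let round $i$ start at time $t_i$ with level $\ell_i$. Note that $\ell_0\le\varsigma$. If $\ell_i\ge\vartheta(t_i)$, Lemma 8 shows that the round succeeds, so $\ell_{i+1}=\ell_i/4$. Otherwise $\ell_{i+1}\le F(\vartheta(t_i))$. Thus
$$\ell_{i+1}\le\max\{\ell_i/4,\ F(\vartheta(t_i))\}.\tag{3.11}$$
Define
$$\kappa=\min\Big\{a,\ \frac{\ln4}{\bar\theta(F(2\varsigma))}\Big\},\qquad\Xi(t)=16F(2\varsigma)e^{-\kappa t}+F(2\gamma_1(D)).$$
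We claim that
$$\ell_i\le\Xi(t)\quad\text{and}\quad\vartheta(t_i)\le\Xi(t)\qquad\text{for }t\in[t_i,t_{i+1}].\tag{3.12}$$

If $\gamma_1(D)\ge\varsigma$, then $\vartheta\le2\gamma_1(D)$. By (3.11), all levels are at most $F(2\gamma_1(D))$, which gives (3.12).

If $\gamma_1(D)<\varsigma$, all levels are at most $F(2\varsigma)$. Every round then lasts at most $(\ln4)/\kappa$. For $j<i$ and $t\in[t_i,t_{i+1}]$, it follows that
$$4^{-i}\le4e^{-\kappa t},\qquad4^{-(i-j-1)}\le16e^{-\kappa(t-t_j)},\qquad e^{-at_i}\le4e^{-\kappa t}.$$
Since $F$ is a gain, $F(\vartheta(t_j))\le F(2\varsigma)e^{-at_j}+F(2\gamma_1(D))$. Iterating (3.11) now proves (3.12).

By (3.10) and (3.12), throughout $[t_i,t]$ we have
$$\varrho\le F(\Xi(t)),\qquad|X|\le\Xi(t)+c_1F(\Xi(t)),\qquad D\le\Xi(t).$$
These inequalities bound $e$, $e_m$ and $\bar\chi$, and then $\xi$ and $u_s$. So the left side of (3.2) is at most $\gamma_2(\Xi(t))$ for a gain $\gamma_2$. Convexity gives
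$$\gamma_2(\Xi(t))\le\gamma_2(32F(2\varsigma))e^{-\kappa t}+\gamma_2(2F(2\gamma_1(D))).$$
This proves (3.2) on the interval of existence.

It remains to exclude accumulation of switchings. On a bounded time interval, $\varrho$ is bounded above and away from zero, so only finitely many levels occur. Also $\psi$ is bounded, so $\varrho^2$ is Lipschitz. Each round either changes $\varrho$ by a factor of at least two or runs its first law for the full duration $\theta_1$. The rounds thus have a positive minimum length on that interval, and each contains finitely many switchings. The solution is therefore global.

The continuous states are $\eta$, $\xi$, $\varrho^2$ and the timer. Their number is at most $p(r+2n)+6pr+2$. ∎

**Remark 2.** The construction uses $f$ and $g$ only through the bounds in Assumption 3, the growth bound on $\bar g$, and the class of steady-state inputs. No growth restriction is placed on $g$. No lower bound on the amplitudes or on the separation of the harmonics is needed.

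### 3.5. Necessity of minimum phase and failure of time-invariant linear control

**Theorem 2.** *Suppose that Assumption 1 holds and that each $C(w)$ has full row rank. Then Problem 1 is solvable for all $f,g,h$ satisfying Assumptions 2 and 3 if and only if Assumption 4 holds.*

*Proof.* Sufficiency is Theorem 1. Suppose that (2.4) fails for some $w$ and some $s_1$ with $\operatorname{Re}s_1\ge0$. Then there are row vectors $l_1,l_2$, not both zero, with
$$l_1A=s_1l_1+l_2C,\qquad l_1B=0.$$
Since $C$ has full row rank, $l_1\ne0$.

If $l_1$ is a complex multiple of a real vector, rescale and take real parts, so that $l_1,l_2,s_1$ are real. Otherwise $\operatorname{Re}l_1$ and $\operatorname{Im}l_1$ are independent. In both cases there is a real matrix $\Gamma$ with $l_1\Gamma=-l_2$.

Take $g=\Gamma y$, $h=0$ and no $z$-subsystem. Assumptions 2 and 3 hold trivially. For every input,
$$\tfrac{d}{dt}(l_1x)=s_1l_1x+l_1d_1.$$
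Choose a bounded real $d_1$ with $l_1d_1=\exp(\mathrm it\operatorname{Im}s_1)$. Then the solution with $x(0)=0$ is unbounded. ∎

The next example shows that a continuous change of relative degree is a real obstruction to linear design, even when the sign of the gain is known.

**Proposition 1.** *Consider the compact family of minimum-phase plants*
$$\frac{(1+w_1s+w_2s^2)^3}{(s^2+16)(s+1)^5},\qquad0\le2w_2\le w_1\le1,$$
*realized in observer canonical form. Theorem 1 applies to this family. No finite-dimensional linear time-invariant controller stabilizes all its members.*

*Proof.* The determinant (2.4) is the numerator up to sign, so Assumption 4 holds.

Write $q=(s^2+16)(s+1)^5$. Suppose that a proper controller $n_K/d_K$, in negative feedback, stabilizes the family. The closed-loop polynomial is
$$d_Kq+n_K(1+w_1s+w_2s^2)^3.$$
Stability requires $n_K(4\mathrm i)\ne0$. Thus $|n_K(\mathrm i\omega)|-|d_K(\mathrm i\omega)q(\mathrm i\omega)|$ is positive at $\omega=4$ and negative for large $\omega$. It vanishes at some $\omega>4$. Both terms are nonzero there, again by stability.

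Write $-d_Kq/n_K=\exp(3\mathrm i\phi)$ at $s=\mathrm i\omega$, with $0\le\phi<2\pi/3$. Set
$$w_1=\frac{\sin\phi}{\omega},\qquad w_2=\frac{1-\cos\phi}{\omega^2}.$$
These parameters are admissible because $2\tan(\phi/2)<2\sqrt3<\omega$. They give $1+w_1s+w_2s^2=\exp(\mathrm i\phi)$ at $s=\mathrm i\omega$. The closed-loop polynomial therefore vanishes at $\mathrm i\omega$, a contradiction. ∎

## 4. Application to Duffing's system

Consider
$$\begin{aligned}
\dot x_1&=x_2+w_4w_5\zeta_k,\\
\dot x_2&=-w_1x_1-w_2x_1^3-w_3x_2+w_4\zeta_k+v_2,\\
e&=x_1-v_1,\qquad\dot v_1=\sigma v_2,\qquad\dot v_2=-\sigma v_1,
\end{aligned}$$
driven through the lags (2.2). Let $|v(0)|\le2.1$, $\sigma\in[0.1,1]$, and
$$|w_1|,|w_2|\le2,\qquad w_3,w_5,T_1,\dots,T_k\in[0,1],\qquad\tfrac12\le|w_4|\le2.$$
The plant coefficients of [1] correspond to $w=(1.5,-2,0.5,1,0)$ with no lags. In the present family, the relative degree takes every value from $1$ to $k+2$. Both control directions occur, and the cubic term can cause finite escape in open loop.

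The determinant (2.4) equals $\pm w_4(1+w_3w_5+w_5s)$, so Assumption 4 holds. There is no $z$-subsystem. The regulator equations reduce to $\mathbf x_1=v_1$, $\mathbf x_2=\sigma v_2-w_4w_5\boldsymbol\zeta_k$ and
$$w_4\Big(1+w_3w_5+w_5\frac d{dt}\Big)\boldsymbol\zeta_k=(w_1-\sigma^2)v_1+(w_3\sigma-1)v_2+w_2v_1^3.$$
On the linear and cubic forms in $v$, the operator in parentheses has eigenvalues with real part at least one. Hence Assumption 2 holds, with exponents $\pm\mathrm i\sigma$ and $\pm3\mathrm i\sigma$.

We may take $n=4$ and $r=k+2$. Theorem 1 gives one regulator with at most $7k+24$ continuous states that satisfies (3.2) on the whole family. The estimate remains uniform as any $T_i$ or $w_5$ tends to zero. It also covers $v(0)=0$ and $w_2=0$, where harmonics disappear and the nondegeneracy assumption of [1] fails.

## 5. Conclusion

For square output-feedback systems satisfying Assumptions 1–3, pointwise minimum phase suffices for global robust regulation of any compact family. The closed loop is uniformly ISS, even across changes of relative degree and under arbitrarily fast actuator lags. The regulator switches, and its programs are obtained by compactness. Whether a continuous regulator can give the same estimate, and how small the gain $\gamma$ can be made, are not settled here.
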